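# The Communication Cost of Reliability in Distributed PCA and $k$-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $s$ servers that hold points in $\mathbb R^d$ and must agree on a $(1+\epsilon)$-approximate rank-$k$ PCA or $k$-means solution. The deterministic algorithm analyzed by Balcan, Kanchanapally, Liang and Woodruff sends $O(skd/\epsilon)$ words for PCA, while later randomized protocols remove the factor $1/\epsilon$ in high dimension. We determine how much of this saving survives as the failure probability $\delta$ goes to zero. For $w$-bit inputs and $d\ge\mathrm{poly}(k/\epsilon)$, both problems have communication complexity

$$\Theta\Big(skdw+\frac1\epsilon\min\big\{skd,\ \sqrt{skd\,\ln(1/\delta)}\big\}\Big)\ \text{bits},$$

with absolute constants and no restriction on the number of rounds. Thus merging local SVDs is optimal among deterministic PCA protocols up to the word length, whereas failure probability $e^{-\epsilon^2skd}$ costs only a constant factor more than failure probability $1/3$. The lower bound extends to subspace clustering. It rests on a large-deviation lower bound for inner products conditioned on a transcript, which we derive from the Blaschke–Santaló inequality.

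## 1 Introduction

When a data set is spread over many machines, communication often limits the computation of its principal components. A standard solution is the algorithm disPCA (Feldman et al., 2013; Balcan et al., 2014). Every server sends its top $O(r/\epsilon)$ scaled singular vectors, and a coordinator runs PCA on what it receives. This gives a $(1+\epsilon)$-approximate rank-$r$ solution with $O(srd/\epsilon)$ words. Balcan et al. also use it to reduce the dimension for $k$-means, with $O(skd/\epsilon^2)$ words.

Reliability is a recurring concern in that paper. The authors point out that disPCA, unlike random projections, never fails. For their faster randomized variant, they develop a way to raise the success probability of a subspace embedding without enlarging it. Later, Boutsidis et al. (2016) reduced the communication for PCA to $O(srd)+\mathrm{poly}(sr/\epsilon)$ words, but with a constant chance of failure.

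This leaves three questions. First, can a deterministic protocol avoid the factor $1/\epsilon$, perhaps by using many rounds? Second, if it cannot, at what failure probability does that factor reappear? Third, does $k$-means behave in the same way? We answer all three in high dimension.

**Our Contributions.** Let $K=r$ for PCA and $K=k-1$ for $k$-means. Let $w$ be the input precision in bits, and put

$$N=sKd,\qquad \Phi(\delta)=Nw+\frac1\epsilon\min\big\{N,\sqrt{N\ln(1/\delta)}\big\}.$$

*Lower Bound:* Every protocol with failure probability $\delta$ sends $\Omega(\Phi(\delta))$ bits when $d\ge K/\epsilon^2$ (Theorem 1). For deterministic protocols the bound is $\Omega(Nw+N/\epsilon)$, and $d\ge K/\epsilon$ suffices. The bound covers every linear or affine subspace clustering problem, and it holds even if the protocol may occasionally decline to answer.

*Matching Protocol:* $O(\Phi(\delta))$ bits and a constant number of rounds suffice for PCA when $d\ge r/\epsilon^3$, and for $k$-means when $d\ge\mathrm{poly}(k/\epsilon)$ (Theorem 5). There are therefore three regimes.

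| Reliability | Optimal number of bits |
|---|---|
| $\ln(1/\delta)\le\epsilon^2N$ | $\Theta(Nw)$ |
| $\epsilon^2N\le\ln(1/\delta)\le N$ | $\Theta\big(Nw+\sqrt{N\ln(1/\delta)}/\epsilon\big)$ |
| $\ln(1/\delta)\ge N$, including $\delta=0$ | $\Theta(Nw+N/\epsilon)$ |

For comparison, repeating a constant-error protocol and keeping the best answer multiplies its cost by $\ln(1/\delta)$.

Our protocol is meant to settle the communication complexity. It uses public randomness when $\delta>0$, and its local computation is exponential. We do not claim a matching protocol for general subspace clustering.

**Related Work.** For interactive PCA protocols, Kannan et al. (2014) proved an $\Omega(srd)$-bit lower bound for additively shared matrices. Boutsidis et al. (2016) proved an $\Omega(srd)$-word bound in our model. These bounds do not grow with $1/\epsilon$ or $1/\delta$. The $\Omega(rd/\epsilon)$ bound of Woodruff (2014) is for one-way communication.

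The closest work is that of Huang et al. (2021) on covariance sketches, which approximate $P^\top P$ in spectral norm. They prove a nearly tight deterministic lower bound for such sketches, and give a randomized protocol whose $1/\epsilon$ term is $\tilde O(\sqrt s\,rd/\epsilon)$. A covariance sketch yields a PCA solution but not conversely, so their lower bound does not apply to PCA. Their upper bound has the same form as $\Phi$ at $\ln(1/\delta)=rd$.

For $k$-means, Cohen et al. (2015) lowered the projection dimension to $O(k/\epsilon)$, and Chen et al. (2016) proved an $\Omega(sk)$ communication bound. Zhu et al. (2024) bound the size of summaries that preserve the cost of every solution, which is a stronger requirement than finding one good solution. If only the coordinator needs the output, constant-error protocols can avoid the product $sd$ (Ghadiri et al., 2024; Cohen-Addad et al., 2026).

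Our inner-product lemma is a multi-server, direct-sum, large-deviation form of the Gap-Hamming lower bound (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012; Hadar et al., 2019). The volume estimate in its proof is the argument of Klartag and Milman (2012, Lemma 2.5), developed for the slicing problem.

## 2 Preliminaries

**Communication Model.** There are $s\ge2$ servers, each with a private link to a coordinator. Server $i$ holds an integer matrix $P_i$ with $d$ columns, and $P$ is the vertical concatenation of these matrices. Entries have absolute value at most $2^w$, and $P$ has at most $2^w$ rows. We assume $0<\epsilon\le1/2$ and $w\ge C_0\log(sd/\epsilon)$ for a large absolute constant $C_0$.

In each step the coordinator sends a self-delimiting message to a server and receives a self-delimiting reply. A server's replies and output depend only on its input, the random coins, and the transcript $\Pi_i$ of its own link. Coins may be public. The cost is the worst-case total number of bits.

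**Approximate PCA and Subspace Clustering.** We write $\|\cdot\|$ for the Euclidean or spectral norm. For a family $\mathcal L$ of subspaces, $d^2(P,\mathcal L)$ is the sum of squared distances from the rows of $P$ to their nearest members of $\mathcal L$.

**Definition 1.** Linear (or affine) $r$-Subspace $k$-Clustering asks for $k$ linear (or affine) $r$-dimensional subspaces minimizing $d^2(P,\mathcal L)$. The minimum is $\mathrm{OPT}(P)$. The *effective rank* is $K=rk$ in the linear case and $K=k(r+1)-1$ in the affine case. A protocol has *failure probability* $\delta$ if, on every input, with probability at least $1-\delta$ all servers output the same $\mathcal L$ and $d^2(P,\mathcal L)\le(1+\epsilon)\mathrm{OPT}(P)$.

PCA is the linear case with $k=1$, and $k$-means is the affine case with $r=0$. We assume $1\le K\le d/2$. In either case, some solution passes through the origin and any $K$ prescribed points.

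**Standard Tools.** Let $\gamma$ be the standard Gaussian measure, and let $\omega_n\le(2\pi e/n)^{n/2}$ be the volume of the unit ball in $\mathbb R^n$. We use the following facts.

1. A symmetric convex body $\mathcal K\subset\mathbb R^n$ and its polar satisfy $\mathrm{vol}(\mathcal K)\,\mathrm{vol}(\mathcal K^\circ)\le\omega_n^2$ (Blaschke–Santaló; see Schneider, 2014).
2. For $x>1$, $\Pr[\chi_n^2\ge xn]\le(xe^{1-x})^{n/2}$ (Chernoff). For $x>0$, $\Pr[\chi^2_n\le n-2\sqrt{nx}]\le e^{-x}$ (Laurent and Massart, 2000).
3. The empirical second-moment matrix $\hat\Sigma$ of $D$ samples from $\mathcal N(0,\Sigma)$ satisfies $\mathbb E\|\hat\Sigma-\Sigma\|=O\big(\|\Sigma\|(\sqrt{\rho/D}+\rho/D)\big)$, where $\rho=\mathrm{tr}\,\Sigma/\|\Sigma\|$ (Koltchinskii and Lounici, 2017).
4. A matrix of size at most $d\times d$ with independent mean-zero entries in $[-b,b]$ has expected norm $O(b\sqrt d)$ (Vershynin, 2018, Section 4.4).
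5. Every finite point set has a weighted subset of size $\mathrm{poly}(k/\epsilon)$ that preserves the $k$-means cost of every set of $k$ centers within a factor $1\pm\epsilon$ (Cohen-Addad et al., 2021).
6. A random binary string $\Pi$ has entropy at most $2\,\mathbb E|\Pi|+1$ bits, because $\sum_x2^{-2|x|-1}=1$.

## 3 Tradeoff between Communication and Failure Probability

The lower bound holds for a more permissive kind of protocol. The coordinator may *give up* with probability at most $1/100$ on each input. Then $\delta$ bounds only the probability of a *wrong* run, meaning one that neither gives up nor succeeds.

**Theorem 1.** *Let $0\le\delta\le1/3$ and $d\ge K/\epsilon^2$. Every such protocol for linear or affine $r$-Subspace $k$-Clustering costs $\Omega(\Phi(\delta))$ bits. For $\delta=0$, the condition $d\ge K/\epsilon$ suffices.*

**Remark 1.** Truncating a zero-error randomized protocol at 100 times its expected cost produces a protocol of this kind with $\delta=0$. Hence the bound $\Omega(Nw+N/\epsilon)$ also applies to expected communication at zero error.

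**Remark 2.** Balcan et al. assume centered data. The PCA bound holds under this promise too, since appending $-P_i$ to each $P_i$ centers the data and doubles every objective value.

**Proof Sketch of Theorem 1.** Take $\theta\approx\sqrt{\ln(1/\delta)/N}$, capped at 1. Each server receives $q\approx\theta/\epsilon$ blocks of $K$ random points. For typical inputs the spectrum is nearly flat at the top. If the points in one block have correlation of order $\theta$ with those of the last server, clustering that block improves the optimum by a relative amount of order $\epsilon$.

After a solution is found, the servers can evaluate it cheaply. A correct protocol therefore reveals the optimal value, and on most inputs it rules out such a correlation. The next lemma shows that a cheap protocol cannot do so with confidence beyond $1-e^{-O(\theta^2N)}$. Appendix A.3 gives the full proof. ∎

**Lemma 2.** *There are absolute constants $\kappa\in(0,1)$ and $C_*$ with the following property. Let $0<\theta\le1$ and $\theta^2n\ge C_*$. A coordinator holds $z^1,\dots,z^q\in\mathbb R^n$, and each server $i\in[u]$ holds $x_i^1,\dots,x_i^q\in\mathbb R^n$. All these vectors are independent standard Gaussians. For every deterministic protocol of cost at most $uqn$, there is a block $b\in[q]$ such that*

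$$\Pr\Big[\mathcal G\ \text{ and }\ \Big|\sum_{i=1}^u\langle x_i^b,z^b\rangle\Big|\ge\kappa\theta un\Big]\ \ge\ \frac1{32}e^{-8\theta^2un}$$

*for every event $\mathcal G$ that is determined by the coordinator's input and the transcripts and has $\Pr[\mathcal G]\ge3/4$.*

The transcripts together may reveal all of the coordinator's input. What matters is that the conditional law of $x_i^b$ depends only on link $i$, which on average carries $O(n)$ bits about block $b$. We show that such a law has a large Laplace transform in almost every direction. For a probability measure $\nu$, define

$$\psi_\nu(\xi)=\ln\int e^{\langle\xi,x\rangle}d\nu(x)+\ln\int e^{-\langle\xi,x\rangle}d\nu(x).$$

This function is even and convex. It is nonnegative by Cauchy–Schwarz.

**Lemma 3.** *There is an absolute constant $\kappa_0\in(0,1)$ with the following property. Suppose $\nu$ is supported in the ball of radius $2\sqrt n$ in $\mathbb R^n$ and has Lebesgue density at most $e^{200n}$. Then for $0<\theta\le1$,*

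$$\gamma\big\{z:\ \|z\|\le2\sqrt n,\ \psi_\nu(\theta z)\le\kappa_0\theta^2n\big\}\le e^{-200n}.$$

Given the coordinator's view, the servers' inputs are independent, so the functions $\psi$ add. The Paley–Zygmund inequality then turns the resulting exponential moment into the tail bound of Lemma 2.

## 4 A Matching Protocol

As in Cohen et al. (2015), we treat PCA and $k$-means as constrained low-rank approximation. Put $\Gamma=2^{5w}$. Server $i$ holds a real matrix $Y_i$ with at most $M\le2^{O(w)}$ rows, and the concatenation $Y$ satisfies $\|Y\|_F^2\le\Gamma$. The coordinator knows a finite family $\mathcal W$ of matrices with $K$ orthonormal columns. It wants a $W\in\mathcal W$ that nearly maximizes $F(W)=\|W^\top Y\|_F^2$.

For $S\succeq0$, let $\mathrm{tail}(S)$ be the sum of all but its $K$ largest eigenvalues. Set

$$\ell=\min\{N,\lceil\ln(5|\mathcal W|/\delta)\rceil\}.$$

The protocol handles the large directions deterministically and sends the rest through a simulated Gaussian channel.

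> **Algorithm 1.**
>
> 1. Agree on $\ell$ and on an estimate $\tau$ of $\mathrm{tail}(Y^\top Y)$. Put $v=\epsilon\tau/\sqrt{N\ell}$.
> 2. Build and broadcast a low-rank matrix $S$ with $\|Y^\top Y-S\|=O(svd)$. Let $V$ be a common orthonormal basis of its range.
> 3. Each server sends $Y_iV$ and forms $R_i=Y_i(I-VV^\top)$.
> 4. If $\ell<N$, each server conveys $\hat R_i=R_i+\sqrt v\,G_i$ and $\hat R_i'=R_i+\sqrt v\,G_i'$, where $G_i,G_i'$ are independent standard Gaussian matrices. If $\ell=N$, put $\hat R=\hat R'=0$.
> 5. The coordinator chooses $\hat W\in\mathcal W$ maximizing $\|W^\top YV\|_F^2+\langle W^\top\hat R,W^\top\hat R'\rangle$. It then collects and broadcasts $B\approx\hat W^\top Y$.

**Lemma 4.** *Algorithm 1 can be implemented in a constant number of rounds with $O(Nw+\sqrt{N\ell}/\epsilon+sMKw/\epsilon)$ bits. With probability at least $1-\delta$,*

$$\|Y-\hat WB\|_F^2\le(1+O(\epsilon))\min_{W\in\mathcal W}\|Y-WW^\top Y\|_F^2+O(\epsilon/\Gamma).$$

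*It is deterministic when $\ell=N$.*

**Proof Sketch.** Conveying $R$ with noise variance $v$ costs about $\|R\|_F^2/v=O(N+\tau/v)$ bits. Step 2 ensures that $\|W^\top R\|_F^2=O(vN)$ for every $W$. Hence each estimate in Step 5 has error $O(v\sqrt{N\ell})=O(\epsilon\tau)$, except with probability $O(e^{-\ell})$. See Appendix B.2. ∎

**Application to PCA and $k$-Means.** For PCA, $Y_i$ is the local summary used by disPCA and $\mathcal W$ is a net. For $k$-means, $Y_i$ is a local coreset and $\mathcal W$ encodes its partitions. In both cases $\ln|\mathcal W|$ is at most $sw\cdot\mathrm{poly}(K/\epsilon)$. This gives the following theorem, proved in Appendix B.3.

**Theorem 5.** *Let $0\le\delta\le1/3$. There are constant-round protocols with failure probability $\delta$ and cost $O(\Phi(\delta))$ for PCA when $d\ge r/\epsilon^3$, and for $k$-means with $k\ge2$ when $d\ge(k/\epsilon)^{C}$, where $C$ is an absolute constant. For $\delta=0$ the protocols are deterministic, and PCA then needs no further condition on $d$.*

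## A Proofs for the Lower Bound

### A.1 Proof of Lemma 3

Write $\psi=\psi_\nu$. For $\|\xi\|\le2\sqrt n$, let $\nu_\xi$ be the probability measure proportional to $e^{\langle\xi,x\rangle}d\nu(x)$. On the support of $\nu$ we have $|\langle\xi,x\rangle|\le4n$. So $\nu_\xi$ has density at most $e^{208n}$, and differential entropy at least $-208n$. Gaussians maximize entropy for a given covariance, so

$$\det\mathrm{Cov}(\nu_\xi)\ge(2\pi e)^{-n}e^{-416n}\ge e^{-420n}.$$

Since $\nabla^2\psi(\xi)=\mathrm{Cov}(\nu_\xi)+\mathrm{Cov}(\nu_{-\xi})$, the Hessian is positive definite on this ball and has determinant at least $e^{-420n}$.

Put $h=\kappa_0\theta^2n$ and

$$\mathcal K=\{\xi:\|\xi\|\le2\sqrt n,\ \psi(\xi)\le h\}.$$

This is a symmetric convex body. We bound its volume following Klartag and Milman. For $\xi,\xi'\in\mathcal K/2$, convexity and nonnegativity give

$$\langle\nabla\psi(\xi),\xi'\rangle\le\psi(\xi+\xi')-\psi(\xi)\le h.$$

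Thus $\nabla\psi$ maps $\mathcal K/2$ into $2h\mathcal K^\circ$. It is injective there by strict convexity. Changing variables and applying Fact 1,

$$e^{-420n}2^{-n}\,\mathrm{vol}(\mathcal K)\le(2h)^n\,\mathrm{vol}(\mathcal K^\circ)\le\frac{(2h)^n\omega_n^2}{\mathrm{vol}(\mathcal K)}.$$

Hence $\mathrm{vol}(\mathcal K)\le(4e^{420}h)^{n/2}\omega_n$. The set in the lemma lies in $\mathcal K/\theta$, so its Gaussian measure is at most

$$(2\pi)^{-n/2}\theta^{-n}\,\mathrm{vol}(\mathcal K)\le(4e^{421}\kappa_0)^{n/2}.$$

This is at most $e^{-200n}$ for a small enough $\kappa_0$. ∎

### A.2 Proof of Lemma 2

Information is measured in nats here. The *view* is the coordinator's input together with $\Pi_1,\dots,\Pi_u$.

**Choosing the block.** By Fact 6, $\sum_iH(\Pi_i)\le3uqn$. The blocks are independent, so

$$\sum_bI(x_i^b;\Pi_i)\le H(\Pi_i),\qquad\sum_bI(z^b;\Pi_i)\le H(\Pi_i).$$

Therefore some block $b$ satisfies

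$$\sum_i(I_i+J_i)\le6un,\qquad\text{where } I_i=I(x_i^b;\Pi_i),\quad J_i=I(z^b;\Pi_i).\tag{1}$$

Fix this block and drop its superscript. Put $T=\sum_i\langle x_i,z\rangle$.

**Conditional independence.** Given the coordinator's input, a feasible tuple of transcripts occurs exactly when each server's input is consistent with the replies recorded on its link. The condition on server $i$ depends only on $\Pi_i$. So, given the view, the vectors $x_i$ are independent, and the law $\mu_i$ of $x_i$ is a function of $\Pi_i$ alone. In particular, $\mu_i$ is also the law of $x_i$ given $\Pi_i$.

**Most servers are good.** Let $f_i=d\mu_i/d\gamma$ and

$$E_i=\{x:\|x\|\le2\sqrt n,\ f_i(x)\le e^{200n}\}.$$

Since $t\ln(1/t)\le1$, we have $\mathbb E(\ln f_i(x_i))_+\le I_i+1$. By Markov's inequality and Fact 2, for large $C_*$,

$$\Pr[x_i\notin E_i]\le\frac{I_i+1}{200n}+\frac1{200}.$$

By (1), the average of the right side over $i$ is at most $8/200$. Call server $i$ *spread* if $\mu_i(E_i)\ge1/2$. The average probability of not being spread is at most $16/200$.

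For a spread server, let $\nu_i$ be $\mu_i$ conditioned on $E_i$. Its Lebesgue density is at most $2(2\pi)^{-n/2}e^{200n}\le e^{200n}$, so Lemma 3 applies. Let $\mathcal B_i$ be the exceptional set in that lemma, which is a function of $\Pi_i$.

Under the product of the laws of $z$ and $\Pi_i$, the event that $i$ is spread and $z\in\mathcal B_i$ has probability at most $e^{-200n}$. If its true probability is $p_i$, data processing gives

$$J_i\ge200n\,p_i-\ln2.$$

By (1), the average of the $p_i$ is at most $7/200$.

Call server $i$ *good* if it is spread and $z\notin\mathcal B_i$. The expected fraction of servers that are not good is at most $23/200$. Let $\mathcal G'$ be the event that $\mathcal G$ holds, $\|z\|\le2\sqrt n$, and at least half the servers are good. It is determined by the view, and

$$\Pr[\mathcal G']\ge\frac34-\frac1{200}-\frac{46}{200}\ge\frac12.$$

**From moments to tails.** On $\mathcal G'$, every good server has $\mu_i\ge\nu_i/2$. For large $C_*$ this gives

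$$\psi_{\mu_i}(\theta z)\ge\kappa_0\theta^2n-\ln4\ge\kappa_0\theta^2n/2.$$

Every other server has $\psi_{\mu_i}(\theta z)\ge0$. By conditional independence,

$$\mathbb E[e^{\theta T}\mid\text{view}]\cdot\mathbb E[e^{-\theta T}\mid\text{view}]\ge e^{\kappa_0\theta^2un/4}\quad\text{on }\mathcal G'.$$

Consequently $\Xi=e^{\theta|T|}\mathbf 1_{\mathcal G'}$ satisfies

$$\mathbb E\,\Xi\ge\tfrac12e^{\kappa_0\theta^2un/8}\ge\tfrac12.$$

Given $z$ alone, $T\sim\mathcal N(0,u\|z\|^2)$. Since $\mathcal G'$ implies $\|z\|^2\le4n$, we get $\mathbb E\,\Xi^2\le2e^{8\theta^2un}$. The Paley–Zygmund inequality yields

$$\Pr\big[\Xi\ge\tfrac12\mathbb E\,\Xi\big]\ge\frac{(\mathbb E\,\Xi)^2}{4\,\mathbb E\,\Xi^2}\ge\frac1{32}e^{-8\theta^2un}.$$

On this event $\mathcal G$ holds and, for large $C_*$,

$$\theta|T|\ge\kappa_0\theta^2un/8-\ln4\ge\kappa_0\theta^2un/16.$$

Take $\kappa=\kappa_0/16$. ∎

### A.3 Proof of Theorem 1

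Let $\mathsf C$ be the cost of the protocol.

**The term $Nw$.** This part is an output-size argument, as in Boutsidis et al. (2016). Give server 1 the matrix $[I_K,\ H]$, where $H$ is uniform in $\{1,\dots,2^w\}^{K\times(d-K)}$. Give every other server one zero row.

The optimum is zero. The affine hull of a zero-cost solution has dimension at most $K$ and contains the origin and these rows. It therefore equals the row space of $[I_K,\ H]$ and determines $H$.

Fix coins for which the protocol succeeds with probability at least $1/2$. For $i\ge2$, Fano's inequality shows that $\Pi_i$ has entropy at least $Kdw/4-1$ bits. By Fact 6,

$$\mathsf C=\Omega(Nw).\tag{2}$$

**Parameters.** Put

$$\theta=\min\Big\{1,\sqrt{\ln(1/\delta)/(9N)}\Big\}.$$

Then $\delta\le e^{-9\theta^2N}$ and $\Phi(\delta)\le Nw+3\theta N/\epsilon$. Let $c>0$ be a small absolute constant. If $\theta<\epsilon/c$, then (2) proves the theorem. Otherwise, either hypothesis on $d$ gives $K/\epsilon\le\theta d$. Set

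$$u=s-1,\quad q=\lfloor c\theta/\epsilon\rfloor\ge1,\quad m=qK,\quad D=d-m,\quad n=KD.$$

We have $m\le c\theta^2d$, and hence

$$D\ge d/2,\qquad m/D\le2c\theta^2,\qquad\theta^2n\ge1/(2c).\tag{3}$$

Put $\zeta=\theta^2un$. For small $c$ we have $\theta^2n\ge C_*$ and $\zeta\ge6$. Also $\delta\le e^{-9\zeta}$. Finally, put $\beta=\kappa/6$ and $a^2=u+\beta^2\le2u$.

**The instance.** Let $X_1,\dots,X_u,Z$ be independent standard Gaussian $m\times D$ matrices. Divide the rows of each into $q$ blocks of $K$ rows, and regard each block as a vector in $\mathbb R^n$. Define two real instances $A^+$ and $A^-$:

- Server $i\le u$ holds $[I_m,\ \beta X_i/\sqrt D]$.
- Server $s$ holds $u$ copies of $[0,\ \pm aZ/\sqrt{uD}]$, together with $\lceil2umk/\epsilon\rceil$ zero rows.

Each instance has at most $2um$ nonzero rows. We study the *gain*

$$g(A)=\|A\|_F^2-\mathrm{OPT}(A).$$

**Claim 1.** *For $A=A^\pm$ we have $g(A)\le(K+\epsilon)\|A\|^2$. For every block $b$, with $\bar X=u^{-1/2}\sum_iX_i$,*

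$$g(A^\pm)\ge\frac{uK}2+\frac{\|\beta\bar X^b\pm aZ^b\|^2}{2D}.$$

*Proof.* An optimal solution partitions the rows into $k$ clusters. Fitting an $r$-dimensional linear subspace to a cluster, centered or not, removes at most $r\|A\|^2$ from its squared norm. This proves the linear case.

In the affine case, centering a cluster with $t$ rows, of which $t'$ are nonzero, removes a further $\|\text{sum of its rows}\|^2/t\le(t'/t)\|A\|^2$. Some cluster contains at least $2um/\epsilon$ zero rows, and for that cluster $t'/t\le\epsilon$. The total removed is at most $(kr+k-1+\epsilon)\|A\|^2$.

For the second inequality, take each row index $j$ in block $b$. Group the $j$-th rows of the first $u$ servers with the $u$ copies of the $j$-th row at server $s$. This group has $2u$ points and sum

$$\big(ue_j,\ \sqrt{u/D}\,(\beta\bar X_j\pm aZ_j)\big),$$

where the subscript $j$ denotes a row. Choose a solution through the $K$ group centroids and the origin. Assign each group to its centroid and all other points to the origin. Each group contributes $\|\text{sum}\|^2/(2u)$ to the gain. ∎

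**Claim 2.** *There is a number $\eta=O(\sqrt c\,\theta)$, with $\eta\le1$, such that with probability at least $0.99$,*

$$\|A^\pm\|^2\le(1+\eta)a^2\quad\text{and}\quad\|ZZ^\top/D-I\|\le\eta.$$

*Proof.* Delete the zero rows and replace the $u$ copies at server $s$ by the single block $[0,\ \pm aZ/\sqrt D]$. This leaves $A^\top A$ unchanged. Let $X$ stack $X_1,\dots,X_u,Z$, and let $\Lambda=\mathrm{diag}(\beta I_{um},\pm aI_m)$. The Gram matrix of the remaining rows is

$$\mathrm{diag}\big(\mathbf 1\mathbf 1^\top\otimes I_m+\beta^2I_{um},\ a^2I_m\big)+\Lambda(XX^\top/D-I)\Lambda.$$

The first term has norm $a^2$. The norm of the second does not depend on the sign.

We have $\|\Lambda^2\|=a^2$ and $\mathrm{tr}\,\Lambda^2\le2ma^2$. By Fact 3, Markov's inequality and (3), the second term has norm at most $\eta a^2$ with probability $0.99$. Its last diagonal block is $a^2(ZZ^\top/D-I)$, which gives the second assertion. ∎

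Let $\mathcal F$ be the event $\sum_i\|X_i\|_F^2\le25umD$. By Fact 2, it fails with probability at most $e^{-9\zeta}$. If $\mathcal F$ holds and $\|ZZ^\top/D-I\|\le1$, then

$$\|A^\pm\|_F^2\le um+25\beta^2um+2a^2m\le9um.\tag{4}$$

**Estimating the gain.** Let $\Delta=\lceil\sqrt{2d}/\epsilon\rceil$. For $A=A^\pm$, the servers round $\Delta A$ to an integer matrix $P$, clipping entries to $[-2^w,2^w]$, and run the protocol. The number of rows is at most $2^w$ by our assumption on $w$.

Unless the run gives up, server $i$ obtains a solution $\mathcal L$ and reports

$$\|A_i\|_F^2-d^2(A_i,\mathcal L/\Delta),$$

clipped to $[-50um,50um]$ and rounded to within $\epsilon m/2$. Let $\hat g$ be the sum of the reports. Reporting costs $O(sw)$ bits.

**Claim 3.** *If the run succeeds and (4) holds, then $|\hat g-g(A)|\le50\epsilon um$.*

*Proof.* Under (4) no entry is clipped, and $\|P/\Delta-A\|_F\le\epsilon\sqrt{um}$. The square root of the cost of any fixed solution is 1-Lipschitz in Frobenius norm. Using $\mathrm{OPT}(A)\le9um$,

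$$
\begin{aligned}
\sqrt{d^2(A,\mathcal L/\Delta)}&\le\sqrt{1+\epsilon}\,\big(\sqrt{\mathrm{OPT}(A)}+\epsilon\sqrt{um}\big)+\epsilon\sqrt{um}\\
&\le\sqrt{\mathrm{OPT}(A)}+4\epsilon\sqrt{um}.
\end{aligned}
$$

The cost therefore lies between $\mathrm{OPT}(A)$ and $\mathrm{OPT}(A)+40\epsilon um$. In particular no report is clipped. Rounding the reports adds at most $\epsilon um$. ∎

**The contradiction.** Run this procedure on both $A^+$ and $A^-$, with the coordinator simulating server $s$. The cost is $2\mathsf C+O(sw)$. Suppose it is at most $uqn$.

By Markov's inequality, we can fix the coins so that, over the Gaussian inputs,

$$\Pr[\text{some run gives up}]\le0.06,\qquad\Pr[\text{some run is wrong}]\le6\delta\le6e^{-9\zeta}.\tag{5}$$

Let $\mathcal G$ be the event that neither run gives up, $\|ZZ^\top/D-I\|\le\eta$, and both estimates satisfy

$$\hat g^\pm\le Ka^2+(2\eta+54\epsilon q)uK.\tag{6}$$

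This event is determined by the coordinator's view. Note that

$$(K+\epsilon)(1+\eta)a^2+50\epsilon um\le Ka^2+(2\eta+54\epsilon q)uK.$$

So Claims 1–3 and (5) give $\Pr[\mathcal G]\ge1-0.01-0.06-7e^{-9\zeta}\ge3/4$.

Let $b$ be the block provided by Lemma 2. By Fact 2,

$$\|\bar X^b\|^2\ge n-6\theta\sqrt u\,n\tag{7}$$

except with probability $e^{-9\zeta}$. Consider the event that $\mathcal G$, $\mathcal F$ and (7) all hold and $\big|\sum_i\langle X_i^b,Z^b\rangle\big|\ge\kappa\theta un$. Since $\zeta\ge6$, its probability is at least

$$\frac1{32}e^{-8\zeta}-2e^{-9\zeta}>6e^{-9\zeta}.$$

By (5), there is an input in this event on which both runs succeed.

For this input, choose the sign that makes the inner product positive. Expand the square in Claim 1, using (7), the bound $\|Z^b\|^2\ge(1-\eta)n$, and $a\ge\sqrt u$. This gives

$$g(A^\pm)\ge Ka^2-3\beta^2\theta\sqrt u\,K-\eta uK+\beta\kappa\theta uK\ge Ka^2+(\beta\kappa\theta/2-\eta)uK.$$

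By Claim 3 and (6), it follows that

$$\beta\kappa\theta/2\le3\eta+104\epsilon q=O(\sqrt c\,\theta).$$

This is false for small $c$, because $\beta$ and $\kappa$ do not depend on $c$. Therefore

$$2\mathsf C+O(sw)>uqn\ge\frac{c\,\theta N}{8\epsilon}.$$

By (2) we have $sw=O(\mathsf C)$, so $\mathsf C=\Omega(Nw+\theta N/\epsilon)=\Omega(\Phi(\delta))$. ∎

## B Proofs for the Protocol

Below, *fine precision* means additive error $2^{-C'w}$ for a sufficiently large absolute constant $C'$. Sending a number of magnitude $2^{O(w)}$ at fine precision costs $O(w)$ bits.

### B.1 Two Encoding Lemmas

**Lemma 6.** *Let $S\succeq0$ be a $d\times d$ matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Suppose the receiver knows a number $\lambda>0$ with $\|S\|\le2^{O(w)}\lambda$. Put*

$$p=\sum_{j>K:\ \lambda_j>\lambda}\lambda_j/\lambda.$$

*Then $O(Kdw+dp)$ bits suffice to describe a matrix $S'\succeq0$ of rank at most $K+p$ with $\|S-S'\|\le C_1\lambda$. Here $C_1\ge1$ is an absolute constant.*

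*Proof.* Let $H$ have a row $\sqrt{\lambda_j}\,y_j^\top$ for each $\lambda_j>\lambda$, where the $y_j$ are orthonormal eigenvectors. It has at most $K+p$ rows, and $\|S-H^\top H\|\le\lambda$. Put

$$x_j=\lambda_j/\lambda,\qquad h_j=2^{-\lceil(\log_2x_j)/2\rceil}\sqrt{\lambda/d}.$$

Round each entry of row $j$ independently and without bias to an adjacent multiple of $h_j$. Let $E$ be the rounding error.

The entries of $\mathrm{diag}(\sqrt{\lambda_j})E$ are bounded by $\lambda/\sqrt d$. By Fact 4, this matrix has norm $O(\lambda)$ for some outcome of the rounding, and the sender chooses such an outcome. Then $\|H^\top E\|=O(\lambda)$ and $\|E\|^2=O(\lambda)$. Hence $S'=(H+E)^\top(H+E)$ has the required accuracy.

Row $j$ of $H+E$ is $h_j$ times an integer vector of norm at most $3x_j\sqrt d$. Encode each integer $t$ with $O(\log(2+|t|))$ bits. By concavity, the vector and the exponent in $h_j$ together take $O(d\log(2x_j))$ bits. This is $O(dw)$ for $j\le K$ and $O(dx_j)$ for $j>K$. ∎

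The next lemma simulates a Gaussian channel by rejection sampling, in the spirit of Harsha et al. (2010). We need a moment bound on the index.

**Lemma 7.** *Suppose two parties share independent standard Gaussian vectors $g_1,g_2,\dots$. A sender who knows $y$ can choose an index $J$ such that $g_J\sim\mathcal N(y,I)$ and $\mathbb E\sqrt J\le4e^{2\|y\|^2}$.*

*Proof.* Let $f(x)=e^{\langle y,x\rangle-\|y\|^2/2}$. Define $A_0=\{f\le1\}$ and $A_j=\{2^{j-1}<f\le2^j\}$ for $j\ge1$. Let $p_j$ be the mass of $A_j$ under $\mathcal N(y,I)$.

The sender draws $j$ with probability $p_j$. It then scans the list, accepting $g_t$ with probability $2^{-j}f(g_t)\mathbf 1[g_t\in A_j]$. Let $J$ be the first accepted index.

Given $j$, the vector $g_J$ has law $\mathcal N(y,I)$ conditioned on $A_j$, and $\mathbb E[J\mid j]=2^j/p_j$. Thus $g_J\sim\mathcal N(y,I)$. By Jensen's inequality and Cauchy–Schwarz,

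$$\mathbb E\sqrt J\le\sum_j\sqrt{p_j2^j}\le\Big(2\sum_jp_j4^j\Big)^{1/2}\le\Big(2+8\int f^3d\gamma\Big)^{1/2}.$$

Since $\int f^3d\gamma=e^{3\|y\|^2}$, the claim follows. ∎

### B.2 Proof of Lemma 4

Write $\Sigma_i=Y_i^\top Y_i$ and $\Sigma=\sum_i\Sigma_i$. Recall that $\mathrm{tail}(S)$ is the minimum of $\mathrm{tr}(S(I-UU^\top))$ over orthonormal $d\times K$ matrices $U$. In particular, $\mathrm{tail}$ is monotone and superadditive on positive semidefinite matrices.

**Step 1.** Let $\Sigma_i^{\rm top}$ be the best rank-$K$ approximation of $\Sigma_i$, and put

$$\tau_0=\mathrm{tail}\Big(\sum_i\Sigma_i^{\rm top}\Big)+\sum_i\mathrm{tail}(\Sigma_i).$$

Each of the two terms is at most $\mathrm{tail}(\Sigma)$. Using the $U$ that is optimal for the first term shows that $\mathrm{tail}(\Sigma)\le\tau_0$.

Each server sends $\mathrm{tail}(\Sigma_i)$ and a $K\times d$ factor of $\Sigma_i^{\rm top}$ at fine precision. This determines $\tau_0$ to within $1/\Gamma$. The coordinator broadcasts $\ell$ and a multiple $\tau$ of $1/\Gamma$ satisfying

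$$\mathrm{tail}(\Sigma)+1/\Gamma\le\tau\le2\,\mathrm{tail}(\Sigma)+4/\Gamma.\tag{8}$$

The cost is $O(Nw)$. Note that $v\ge2^{-O(w)}$ and $\tau/v=\sqrt{N\ell}/\epsilon$.

**Step 2.** Server $i$ applies Lemma 6 to $\Sigma_i$ with $\lambda=vd$. Since $\sum_i\mathrm{tail}(\Sigma_i)\le\tau$, the total cost is $O(Nw+\tau/v)$. The sum $\tilde\Sigma$ of the received matrices satisfies $\|\tilde\Sigma-\Sigma\|\le C_1svd$.

The coordinator applies Lemma 6 to $\tilde\Sigma$ with $\lambda=2C_1svd$, and broadcasts the result $S$. By Weyl's inequality, each eigenvalue of $\tilde\Sigma$ above this threshold is at most twice the corresponding eigenvalue of $\Sigma$. Thus $p\le\tau/(svd)$ in that lemma. The broadcast also costs $O(Nw+\tau/v)$ in total. For an absolute constant $C_2$,

$$\mathrm{rank}(S)\le K+\frac{\tau}{svd}\le K+\frac K\epsilon,\qquad\|\Sigma-S\|\le C_2svd.\tag{9}$$

**Step 3.** Sending the matrices $Y_iV$ at fine precision costs $O(sMKw/\epsilon)$. It determines $\|W^\top YV\|_F^2$ to within $\epsilon\tau$ for every $W$.

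Since $S(I-VV^\top)=0$, (9) gives $\|R\|^2\le C_2svd$. The singular values of $R$ are at most those of $Y$. Therefore

$$\|W^\top R\|_F^2\le C_2vN\ \text{ for every }W,\qquad\|R\|_F^2\le C_2vN+\tau.\tag{10}$$

Moreover, $F(W)=\|W^\top YV\|_F^2+\|W^\top R\|_F^2$.

**Step 4.** If $\ell=N$, then $vN=\epsilon\tau$. By (10), omitting the second term of $F$ causes error $O(\epsilon\tau)$ for every $W$.

Suppose now that $\ell<N$. Each server applies Lemma 7 twice to $R_i/\sqrt v$, with independent lists. The $2s$ indices satisfy

$$\mathbb E\prod\sqrt J\le4^{2s}e^{4\|R\|_F^2/v}.$$

By Markov's inequality and (10), their total binary length is $O(N+\tau/v+\ell)=O(N+\tau/v)$, except with probability $e^{-\ell}$. To make this a worst-case bound, the servers first announce the lengths, capped just above the budget. The protocol fails if their sum exceeds the budget.

For a fixed $W$, the error in estimating $\|W^\top R\|_F^2$ is

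$$\sqrt v\,\big\langle W^\top R,\ W^\top(G+G')\big\rangle+v\,\big\langle W^\top G,\ W^\top G'\big\rangle.$$

The first term is a centered Gaussian with variance at most $2C_2v^2N$. Its absolute value is $O(v\sqrt{N\ell})$ except with probability $2e^{-\ell}$.

In the second term, $W^\top G$ and $W^\top G'$ are independent standard Gaussian vectors of dimension $Kd\le N$. For $t^2\le1/2$, their inner product has moment generating function

$$(1-t^2)^{-Kd/2}\le e^{t^2N}.$$

Taking $t=\pm\frac12\sqrt{\ell/N}$ shows that the second term has absolute value at most $3v\sqrt{N\ell}$, except with probability $2e^{-\ell}$.

Since $v\sqrt{N\ell}=\epsilon\tau$, all estimates of $F$ have error $O(\epsilon\tau)$. The total failure probability is at most $(4|\mathcal W|+1)e^{-\ell}\le\delta$.

**Step 5.** We now have $F(\hat W)\ge\max_{\mathcal W}F-O(\epsilon\tau)$. The coordinator sends server $i$ its rows $\hat W_i$ and receives $\hat W_i^\top Y_i$, both at fine precision. It broadcasts the sum $B$, which satisfies $\|B-\hat W^\top Y\|_F^2\le\epsilon/\Gamma$. The cost is $O(sMKw+Nw)$. Finally,

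$$\|Y-\hat WB\|_F^2=\|Y\|_F^2-F(\hat W)+\|B-\hat W^\top Y\|_F^2.$$

Every $W$ satisfies $\|Y\|_F^2-F(W)=\|Y-WW^\top Y\|_F^2\ge\mathrm{tail}(\Sigma)$. Together with (8), this proves the lemma. ∎

### B.3 Proof of Theorem 5

It suffices to obtain a $(1+O(\epsilon))$-approximation and then divide $\epsilon$ by a constant. The input bounds give $\|P\|_F^2\le2^{4w}$.

**PCA.** We first dispose of inputs of small rank. Each server sends $\min\{\mathrm{rank}(P_i),2r\}$ linearly independent rows.

If the received rows span fewer than $2r$ dimensions, they span the row space of $P$. Let $H$ be a basis chosen among them, and let $J$ be a set of columns with $H_J$ invertible. Then $P=P_JH_J^{-1}H$. The coordinator broadcasts $H$ and $J$, collects the integer matrices $(P_i)_J^\top(P_i)_J$, and broadcasts their sum. Every server then knows $P^\top P$ exactly. The cost is $O(Nw)$.

Otherwise $P$ has rank at least $2r$. The product of the nonzero eigenvalues $\lambda_j$ of $P^\top P$ is a positive integer. If $\lambda_{r+1}<1$, this product is at most $(\lambda_1\lambda_{r+1})^r$. In either case $\mathrm{OPT}\ge\lambda_{r+1}\ge1/\Gamma$. This argument is due to Clarkson and Woodruff (2009).

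Put $t=\min\{d,r+\lceil r/\epsilon\rceil\}$. Let the rows of $Y_i$ be the top $t$ right singular vectors of $P_i$ scaled by their singular values, padded with zero rows if necessary. As in the analysis of disPCA, every orthonormal $d\times r$ matrix $U$ satisfies

$$0\le\|PU\|_F^2-\|YU\|_F^2\le r\sum_i\sigma_{t+1}^2(P_i)\le\epsilon\,\mathrm{OPT}.$$

Hence every $r$-dimensional subspace $L$ satisfies

$$d^2(P,L)-\mathrm{OPT}\le d^2(Y,L)-\mathrm{tail}(Y^\top Y)+\epsilon\,\mathrm{OPT}.\tag{11}$$

Also $\mathrm{tail}(Y^\top Y)\le\mathrm{OPT}$.

For $\delta=0$, run only Steps 1 and 2, with $\ell=N$, and output the top $r$ eigenvectors of $S$. By (9), their cost on $Y$ exceeds $\mathrm{tail}(Y^\top Y)$ by at most $2rC_2svd=O(\epsilon\tau)$. By (8) and (11), this is a $(1+O(\epsilon))$-approximation for $P$. The communication is $O(Nw+N/\epsilon)$.

For $\delta>0$, let $\mathcal W$ be an $(\epsilon/\Gamma^2)$-net, in Frobenius norm, of the orthonormal $st\times r$ matrices. A volume bound gives $\ln|\mathcal W|=O(sr^2w/\epsilon)$. The best member of the net has cost at most $\mathrm{tail}(Y^\top Y)+2\epsilon/\Gamma$.

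Apply Lemma 4 and output a canonical $r$-dimensional subspace $L$ containing the rows of $B$. Since $d^2(Y,L)\le\|Y-\hat WB\|_F^2$, correctness follows from (11) and $\mathrm{OPT}\ge1/\Gamma$. The cost is

$$O\Big(\Phi(\delta)+\sqrt{Nw\cdot sr^2/\epsilon^3}+sr^2w/\epsilon^2\Big).$$

The last two terms are $O(Nw)$ when $d\ge r/\epsilon^3$.

**$k$-Means.** Each server first sends $k+1$ distinct points, or all its distinct points if it has fewer. If $P$ has at most $k$ distinct points, broadcasting them solves the problem exactly. Otherwise two distinct integer points share a center in every solution, so $\mathrm{OPT}\ge1/2$.

Each server finds, deterministically, a coreset of size $M=\mathrm{poly}(k/\epsilon)$ as in Fact 5. It rounds each weight up to a positive multiple of $\epsilon$. The coreset is a subset of its points, so rounding adds at most $\epsilon\,d^2(P_i,\mathcal L)$ to the cost of any $\mathcal L$. The union of the coresets thus preserves all costs within a factor in $[1-\epsilon,1+2\epsilon]$.

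Moving the centers to infinity shows that the total weight is at most twice the number of input points. So the weights $\alpha_p$ can be sent to the coordinator with $O(sMw)$ bits.

Let $Y$ have a row $\sqrt{\alpha_p}\,p$ for each coreset point $p$. Then $\|Y\|_F^2\le\Gamma$, and $Y$ has more than $k$ rows because $\mathrm{OPT}>0$. For every partition of these points into nonempty clusters $Q_1,\dots,Q_k$, include in $\mathcal W$ the orthonormal matrix

$$W_{pj}=\sqrt{\alpha_p/\alpha(Q_j)}\ \mathbf 1[p\in Q_j],\qquad\text{where }\alpha(Q_j)=\sum_{p\in Q_j}\alpha_p.$$

Then $\|Y-WW^\top Y\|_F^2$ is the weighted cost of that partition with its centroids as centers. Also $\ln|\mathcal W|\le sM\ln k$.

Apply Lemma 4 with $k$ columns, which changes $N$ by a factor of at most two. Broadcast the weights of the chosen clusters, and output the centers $B_j/\sqrt{\alpha(Q_j)}$, where $B_j$ is row $j$ of $B$. Their weighted cost is at most $\|Y-\hat WB\|_F^2$. By the coreset property and $\mathrm{OPT}\ge1/2$, they form a $(1+O(\epsilon))$-approximation for $P$. The cost is

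$$O\Big(\Phi(\delta)+\frac{\sqrt{NsM\ln k}}{\epsilon}+\frac{sMkw}\epsilon\Big),$$

which is $O(\Phi(\delta))$ once $d\ge M/\epsilon^2$. When $\delta=0$ we have $\ell=N$, and every step is deterministic. ∎
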